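\documentclass{article}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\poly}{\textrm{poly}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\regret}{\textrm{Regret}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{A Short Proof for the Nonstochastic Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hazan, Kakade and Singh proved that an unknown linear dynamical system can be controlled with $O(T^{2/3})$ regret when an adversary picks both the perturbations and the convex costs. We give a short proof of their theorem, for the same algorithm and with no additional logarithmic factor. One lemma, applied once to the learner and once to the benchmark, reduces the problem to ordinary online gradient descent. The proof uses neither a regret bound for known systems nor online learning with memory. The only result it quotes is McDiarmid's inequality.
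\end{abstract}

\section{Introduction}

A controller that has no statistical model of its environment can still be asked to perform nearly as well as the best fixed policy in hindsight. This is the goal of nonstochastic control. In the linear case the state follows
\begin{equation}\label{e:lds}
x_{t+1}=Ax_t+Bu_t+w_t,
\end{equation}
the learner selects the controls $u_t$, and an adversary selects the perturbations $w_t$ and convex costs $c_t(x_t,u_t)$. Hazan, Kakade and Singh \cite{hks} showed that the goal is attainable even if $A$ and $B$ are hidden from the learner.

\begin{theorem}[Informal Statement; \cite{hks}]
Given a stabilizing controller for an unknown controllable system, an efficient algorithm achieves regret $O(T^{2/3})$ against all strongly stable linear policies, with high probability. The leading factor is polynomial in the parameters of the problem.
\end{theorem}

Their algorithm estimates the system from random inputs. It then runs gradient descent on convex surrogate costs $f_t(M)$, where $M$ parameterizes a policy. We give a complete analysis of this algorithm that rests on the following observation.

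\medskip
\noindent\fbox{\parbox{0.98\textwidth}{%
{\bf Window principle:} If a bounded trajectory of the true system approximately follows the policy $M$ during a short window ending at time $t$, then its cost at time $t$ is approximately $f_t(M)$. It does not matter how the trajectory was generated.}}

\subsection{Technical Outline}

The proof in \cite{hks} replays the learner on a fictitious system built from the estimates. There it invokes the main theorem of Agarwal et al.\ \cite{abhks} for known systems, which rests in turn on a truncation argument, a policy approximation argument and online learning with memory. It then carries the benchmark back to the true system, by showing that the benchmark stabilizes the fictitious system and comparing the powers of its two closed-loop matrices.

We consider just two trajectories, those of the learner and of the benchmark, both in the true system. The window principle applies to each. The learner approximately follows its \emph{current} parameter $M_t$ throughout the window, because gradient descent moves slowly. The benchmark approximately follows a \emph{fixed} parameter $M_*$. The regret in round $t$ is therefore $f_t(M_t)-f_t(M_*)+O(T^{-1/3})$, and the sum is bounded by the usual telescoping argument.

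The principle is proved by unrolling one recursion. Model error, perturbation error, parameter drift and policy approximation all enter that recursion through a single residual. In particular, we never compare the powers of two matrices, never run the benchmark on the estimated system, and never form a loss with memory.

Two supporting facts remain. The learner stays bounded because of one scalar inequality, which replaces the coupled induction of \cite{hks}. The estimates concentrate because one input has a bounded total effect on a stable system, which replaces their matrix martingale argument.

\subsection{Related Work}

\paragraph{Control of unknown systems:}
The algorithm and the theorem are those of \cite{hks}. We also reuse their moment identity and their observation that the similarity transform certifying stability survives a small perturbation. Liu and Chen \cite{lc} follow the fictitious-system argument for a data-driven controller. The closest analysis to ours is that of Simchowitz, Singh and Hazan \cite{ssh}, who obtain $\tilde O(T^{2/3})$ regret for a different algorithm, allowing partial observation and dropping controllability. They too compare true costs with estimated surrogates. They do so through a regret bound with memory and separate bounds on the learner's approximation error, the comparator's approximation error and the gap between policy classes; see also \cite{ssnh}. Here Lemma~\ref{l:window} takes the place of that decomposition.

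\paragraph{Control of known systems:}
Perturbation-based policies, the surrogate costs and the parameter $M_*$ that imitates a linear policy are due to \cite{abhks}; see \cite{hs} for a textbook account. The idea that slowly moving iterates make memory harmless appears in \cite{ahm}, and the gradient descent calculation is that of Zinkevich \cite{z}. Xu \cite{xu} recently treated general policy classes on known systems, viewing changes of policy as perturbations of a tracking error. Our handling of parameter drift is in the same spirit.

\paragraph{Stability and identification:}
Strong stability comes from \cite{cohen}. Our boundedness argument is an instance of the classical small-gain method \cite{zames}. Identification under adversarial noise was studied earlier in \cite{sbr}.

\section{Problem Definition}

The system \eqref{e:lds} has states in $\reals^m$ and controls in $\reals^n$, and starts at $x_0=0$. The learner sees $x_t$, plays $u_t$, and is then shown $c_t$. It is never told $A$, $B$ or $w_t$. Vectors carry the Euclidean norm and matrices the operator norm.

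\begin{definition}[Strong Stability]
A matrix $K$ is $(\kappa,\gamma)$-strongly stable if $A-BK=QLQ^{-1}$ for some $Q,L$ such that $\|L\|\le1-\gamma$ and $\|A\|,\|B\|,\|K\|,\|Q\|,\|Q^{-1}\|\le\kappa$.
\end{definition}

Let $\mathcal K$ be the set of such matrices, and let $(x_t^K,u_t^K)$ be the trajectory of \eqref{e:lds} under the policy $u=-Kx$. The quantity to be bounded is
\[
\regret=\sum_{t=1}^Tc_t(x_t,u_t)-\min_{K\in\mathcal K}\sum_{t=1}^Tc_t(x_t^K,u_t^K).
\]
We make the four assumptions of \cite{hks}.

\begin{assumption}\label{a:w}
The perturbations are fixed before play begins, and $\|w_t\|\le W$.
\end{assumption}

\begin{assumption}\label{a:c}
Each $c_t$ is convex. For every $D\ge1$, $\|\nabla c_t(x,u)\|\le GD$ whenever $\|x\|,\|u\|\le D$.
\end{assumption}

\begin{assumption}\label{a:k}
The learner is given one controller $\bK\in\mathcal K$. We write $F=A-B\bK$.
\end{assumption}

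\begin{assumption}\label{a:ctrl}
The matrix $C=[B,FB,\dots,F^{k-1}B]$ has full row rank, and $\|(CC^\top)^{-1}\|\le\kappa$.
\end{assumption}

Raising $G,W,\kappa$ or lowering $\gamma$ preserves the assumptions and can only enlarge $\mathcal K$. We therefore take $G,W\ge1$, $\kappa\ge4$ and $0<\gamma\le1/2$.\footnote{Some such convention is also needed in \cite{hks}: at $\gamma=1$ the constraint set $\cM$ of the algorithm collapses to $\{0\}$.}

\section{Preliminaries}

We write $X\lesssim Y$ if $X\le pY$ for a universal polynomial $p$ in $\kappa,\gamma^{-1},k,m,n,G,W$. In particular, $p$ does not depend on $T$, the round, the policy or the failure probability. A quantity is \emph{bounded} if its norm is $\lesssim1$, and
\[
X\approx Y\quad\text{means}\quad\|X-Y\|\lesssim T^{-1/3}.
\]
By Assumption~\ref{a:c}, any two bounded state-control pairs $z,z'$ satisfy
\begin{equation}\label{e:lip}
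|c_t(z)-c_t(z')|\lesssim\|z-z'\|.
\end{equation}
Throughout, $H=\lceil\gamma^{-1}\log(\kappa^2T)\rceil$. Since $\log T\le12T^{1/12}$, we have $H^2\lesssim T^{1/6}$.

\subsection{State Evolution}

Call a matrix $\Phi$ \emph{stable} if $\|\Phi^i\|\le\kappa^2(1-\gamma/2)^i$ for all $i\ge0$. Every $A-BK$ with $K\in\mathcal K$ is stable, including $F$. Since $\kappa^2(1-\gamma/2)^H\le\kappa/\sqrt T$, a stable matrix satisfies
\begin{equation}\label{e:stable}
\sum_{i\ge0}\|\Phi^i\|\lesssim1,\qquad\Phi^h\approx0\quad\text{for }h\ge H.
\end{equation}
Unrolling a recursion $z_{s+1}=\Phi z_s+e_s$ for $h$ steps gives
\begin{equation}\label{e:unroll}
z_t=\Phi^hz_{t-h}+\sum_{i=1}^h\Phi^{i-1}e_{t-i}.
\end{equation}
Taking $\Phi=A-BK$ and $h=t$ shows that $(x_t^K,u_t^K)$ is bounded for every $K\in\mathcal K$.

The \emph{offset} of a trajectory is $a_t=u_t+\bK x_t$. In terms of offsets, \eqref{e:lds} reads $x_{t+1}=Fx_t+Ba_t+w_t$. Hence, by \eqref{e:stable} and \eqref{e:unroll}, every trajectory satisfies
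\begin{equation}\label{e:gain}
\|x_t\|+\|u_t\|\lesssim1+\max_{s\le t}\|a_s\|.
\end{equation}

\subsection{Parameterization of the Controller}

A policy is described by a tuple of $n\times m$ matrices from the convex set
\[
\cM=\bigl\{M=(M^{[0]},\dots,M^{[H-1]}):\ \|M^{[i-1]}\|\le\kappa^4(1-\gamma)^i\bigr\}.
\]
We regard a tuple as a vector, so $\|M\|$ is the Euclidean norm of its entries. Every $M\in\cM$ has $\sum_i\|M^{[i]}\|\lesssim1$, and hence $\|M\|\lesssim1$. Given estimates $\hat F,\hat B,\hat w_t$, the offset prescribed by $M$ and the surrogate state, control and cost are
\begin{align*}
\pi_t(M)&=\sum_{i=1}^HM^{[i-1]}\hat w_{t-i},&
y_t(M)&=\sum_{i=1}^{H+1}\hat F^{i-1}\bigl(\hat B\pi_{t-i}(M)+\hat w_{t-i}\bigr),\\
v_t(M)&=\pi_t(M)-\bK y_t(M),&
f_t(M)&=c_t\bigl(y_t(M),v_t(M)\bigr).
\end{align*}
These are the surrogates of \cite{hks}, where the terms of $y_t$ are grouped by perturbation. The function $f_t$ is convex because $y_t$ and $v_t$ are affine.

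\section{The Algorithm}

Algorithm~\ref{alg} restates Algorithms 1 and 2 of \cite{hks} in terms of offsets. Their estimate of $A$ is $\hat A=\hat F+\hat B\bK$, so that $\hat Ax_t+\hat Bu_t=\hat Fx_t+\hat Ba_t$. If $T_0\ge T$, play ends during Phase 1.

\begin{algorithm}[ht]
\caption{Identify, then control \cite{hks}.}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} step size $\eta$, exploration length $T_0$. In every round the control is $u_t=-\bK x_t+a_t$.
\STATE \textbf{Phase 1.} For $t=0,\dots,T_0$, use independent uniform offsets $a_t=\xi_t\in\{\pm1\}^n$.
\STATE Set $N_j=\frac1{T_0-k}\sum_{t=0}^{T_0-k-1}x_{t+j+1}\xi_t^\top$ for $j=0,\dots,k$.
\STATE Set $C_0=[N_0,\dots,N_{k-1}]$, $C_1=[N_1,\dots,N_k]$, $\hat B=N_0$ and $\hat F=C_1C_0^\top(C_0C_0^\top)^{-1}$.
\STATE \textbf{Phase 2.} Set $\hat w_{T_0}=x_{T_0+1}$ and $\hat w_t=0$ for $t<T_0$. Pick any $M_{T_0+1}\in\cM$.
\FOR{$t=T_0+1,\dots,T$}
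\STATE Use the offset $a_t=\pi_t(M_t)$, and receive $c_t$ and $x_{t+1}$.
\STATE Set $\hat w_t=x_{t+1}-\hat Fx_t-\hat Ba_t$.
\STATE Let $M_{t+1}$ be the Euclidean projection of $M_t-\eta\nabla f_t(M_t)$ onto $\cM$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a polynomial $P$ in $\kappa,\gamma^{-1},k,m,n,G,W$ with the following property. Let Assumptions~\ref{a:w}--\ref{a:ctrl} hold, let $T\ge1$ and $0<\delta\le1/2$, and run Algorithm~\ref{alg} with $\eta=(GW\sqrt T)^{-1}$ and $T_0=\lceil\max\{P,T^{2/3}\}\log\delta^{-1}\rceil$. Then, with probability at least $1-\delta$,
\[
\regret\le\poly(\kappa,\gamma^{-1},k,m,n,G,W)\,T^{2/3}\log\delta^{-1}.
\]
\end{theorem}

The floor $P$ matters only for small $T$. It is present in \cite{hks} as well, where $T_0$ is chosen to bring the estimation error below $\min\{10^{-3}\kappa^{-10}\gamma^2,T^{-1/3}\}$. Our proof is unchanged if $H$ or $T_0$ is increased, or $\eta$ is rescaled, by a polynomial factor in the parameters.

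\section{Regret Analysis}

The accuracy of Phase 1 is governed by
\[
\varepsilon=\sqrt{T_0^{-1}\log\delta^{-1}}\le\min\{P^{-1/2},T^{-1/3}\}.
\]
Theorem~\ref{thm:id} below shows that, with probability at least $1-\delta$,
\begin{equation}\label{e:good}
\|\hat F-F\|+\|\hat B-B\|\lesssim\varepsilon.
\end{equation}
Given this event, the analysis is deterministic. We require $P$ to exceed finitely many of the polynomials hidden by $\lesssim$. This is not circular, because no hidden polynomial depends on $P$ until the last inequality of the following proof.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $K\in\mathcal K$. If $T_0\ge T$, the learner is bounded by \eqref{e:gain}, and \eqref{e:lip} gives $\regret\lesssim T\le T_0$, which suffices. Otherwise assume \eqref{e:good}. Lemma~\ref{l:bounded} shows that $\hat F$ is stable, that $\hat w_t\approx w_t$ for $t>T_0$, and that $\hat B$, the $\hat w_t$, the learner's trajectory and the surrogate pairs on $\cM$ are bounded. So the first $T_1=T_0+2H+1$ rounds contribute $\lesssim T_1$ to the regret.

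By Cauchy--Schwarz, $\|\pi_t(M)-\pi_t(M')\|\lesssim\sqrt H\,\|M-M'\|$ for all $M,M'$. By \eqref{e:stable}, the same holds for $y_t$ and $v_t$. The chain rule and Assumption~\ref{a:c} then show that $g_t=\nabla f_t(M_t)$ has norm $\lesssim\sqrt H$.

Now let $t>T_1$, and let $s$ range over the window $t-H-1\le s\le t$.

\emph{The learner follows $M_t$.} Projection is nonexpansive, so each update moves the parameter by $\lesssim\eta\sqrt H$. Therefore
\[
\|a_s-\pi_s(M_t)\|=\|\pi_s(M_s)-\pi_s(M_t)\|\lesssim\eta H^2\lesssim T^{-1/3}.
\]

\emph{The benchmark follows a fixed $M_*$.} Let $M_*^{[i-1]}=(\bK-K)(A-BK)^{i-1}$. This matrix has norm at most $2\kappa^3(1-\gamma)^{i-1}$, and $\kappa(1-\gamma)\ge2$, so $M_*\in\cM$. The offset of the benchmark is $(\bK-K)x_s^K$. By \eqref{e:unroll},
\[
(\bK-K)x_s^K=(\bK-K)(A-BK)^Hx_{s-H}^K+\sum_{i=1}^HM_*^{[i-1]}w_{s-i}\approx\pi_s(M_*).
\]
The last step uses \eqref{e:stable}, the bound $\sum_i\|M_*^{[i]}\|\lesssim1$, and $w_{s-i}\approx\hat w_{s-i}$, which holds because $s-H>T_0$.

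Lemma~\ref{l:window} now applies to both trajectories, and gives
\[
c_t(x_t,u_t)-c_t(x_t^K,u_t^K)\approx f_t(M_t)-f_t(M_*).
\]
By convexity and the inequality $\|M_{t+1}-M_*\|\le\|M_t-\eta g_t-M_*\|$,
\[
f_t(M_t)-f_t(M_*)\le\langle g_t,M_t-M_*\rangle\le\frac{\|M_t-M_*\|^2-\|M_{t+1}-M_*\|^2}{2\eta}+\frac\eta2\|g_t\|^2.
\]
Sum over $T_1<t\le T$. As $K$ was arbitrary,
\[
\regret\lesssim T_1+T\cdot T^{-1/3}+\eta^{-1}+\eta HT\lesssim T_0+T^{2/3}\lesssim T^{2/3}\log\delta^{-1}.\qedhere
\]
\end{proof}

We turn to the two lemmas. The first deals with a feedback loop: the estimates $\hat w_t$ drive the state, and the state drives their error. The gain around this loop is of order $\varepsilon$.

\begin{lemma}[Boundedness]\label{l:bounded}
Assume \eqref{e:good}, with $P$ large enough. Then $\hat F$ is stable, and $\hat w_t\approx w_t$ for $T_0<t\le T$. Moreover, $\hat B$, $x_t$, $u_t$, $\hat w_t$, $y_t(M)$ and $v_t(M)$ are bounded for all $t\le T$ and $M\in\cM$.
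\end{lemma}

\begin{proof}
Boundedness of $\hat B$ is immediate from \eqref{e:good}. Write $F=QLQ^{-1}$ as in the definition of strong stability. For large $P$ we have $\|Q^{-1}\hat FQ\|\le1-\gamma+\kappa^2\|\hat F-F\|\le1-\gamma/2$, so $\hat F$ is stable.

Let $R=1+\max_{t\le T}\|\hat w_t\|$, a finite number. In both phases $\|a_t\|\lesssim R$, so $\|x_t\|+\|u_t\|\lesssim R$ by \eqref{e:gain}. Thus, for $t>T_0$,
\[
\|\hat w_t-w_t\|=\|(F-\hat F)x_t+(B-\hat B)a_t\|\lesssim\varepsilon R.
\]
Also, $\hat w_{T_0}=Ax_{T_0}+Bu_{T_0}+w_{T_0}$ is bounded, by \eqref{e:gain} applied to Phase 1. Hence $R\le p\,(1+\varepsilon R)$ for a polynomial $p$. If $P\ge4p^2$, then $p\varepsilon\le1/2$ and so $R\le2p$. This proves the claims about $x_t$, $u_t$ and $\hat w_t$. It follows that $\pi_t(M)$ is bounded on $\cM$, and by \eqref{e:stable} so are $y_t(M)$ and $v_t(M)$.
\end{proof}

The second lemma is the window principle. It is the only link between true and surrogate costs that the proof needs.

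\begin{lemma}[Window Lemma]\label{l:window}
In the setting of Lemma~\ref{l:bounded}, let $T_0+H+1<t\le T$ and $M\in\cM$. Let $(\bar x_s,\bar u_s)$ be any bounded trajectory of \eqref{e:lds} whose offsets satisfy $\bar a_s\approx\pi_s(M)$ for $t-H-1\le s\le t$. Then $c_t(\bar x_t,\bar u_t)\approx f_t(M)$.
\end{lemma}

\begin{proof}
Within the window, $\bar x_{s+1}=\hat F\bar x_s+\hat B\pi_s(M)+\hat w_s+r_s$, where
\[
r_s=(F-\hat F)\bar x_s+(B-\hat B)\bar a_s+\hat B\bigl(\bar a_s-\pi_s(M)\bigr)+(w_s-\hat w_s)\approx0.
\]
Unroll this recursion for $H+1$ steps and subtract the definition of $y_t(M)$. By \eqref{e:stable},
\[
\bar x_t-y_t(M)=\hat F^{H+1}\bar x_{t-H-1}+\sum_{i=1}^{H+1}\hat F^{i-1}r_{t-i}\approx0.
\]
Consequently $\bar u_t=\bar a_t-\bK\bar x_t\approx v_t(M)$, and \eqref{e:lip} finishes the proof.
\end{proof}

\section{System Identification via Bounded Differences}

It remains to establish \eqref{e:good}. We use McDiarmid's inequality \cite{mcd} in the following form. Let $\phi$ be a real function of $N$ independent random variables, and suppose that changing any one variable changes $\phi$ by at most $b$. Then, for any $\beta\in(0,1)$, with probability at least $1-\beta$,
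\[
|\phi-\mathbb E\phi|\le b\sqrt{(N/2)\log(2/\beta)}.
\]

\begin{theorem}[System Recovery]\label{thm:id}
Let $T_0<T$, with $P$ large enough. With probability at least $1-\delta$, the matrix $C_0C_0^\top$ is invertible and \eqref{e:good} holds.
\end{theorem}

\begin{proof}
\emph{Step 1: the moments.} Take $P\ge3k$, so that $T_0\ge2k$. During Phase 1 the states are bounded by \eqref{e:gain}, whatever the signs, and
\[
x_t=\sum_{s=0}^{t-1}F^{t-1-s}(B\xi_s+w_s).
\]
The $w_s$ are fixed, while the $\xi_s$ are independent with mean zero and identity covariance. Hence $\mathbb EN_j=F^jB$.

Replace a single $\xi_s$ by another sign vector, and call the resulting states $x_t'$. Then
\[
\sum_{t\le T_0}\|x_t-x_t'\|\le2\sqrt n\,\|B\|\sum_{i\ge0}\|F^i\|\lesssim1.
\]
The change in $N_j$ therefore has norm at most
\[
\frac1{T_0-k}\Bigl(\sqrt n\sum_{t\le T_0}\|x_t-x_t'\|+2\sqrt n\max_{t\le T_0}\|x_t'\|\Bigr)\lesssim\frac1{T_0}.
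\]
Apply McDiarmid's inequality to each entry of each $N_j$, as a function of $\xi_0,\dots,\xi_{T_0-1}$, with $\beta=\delta/((k+1)mn)$. Since $\delta\le1/2$, we have $\log(2/\beta)\lesssim\log\delta^{-1}$. By a union bound, with probability at least $1-\delta$,
\[
\|N_j-F^jB\|\lesssim\varepsilon\qquad\text{for }j=0,\dots,k.
\]

\emph{Step 2: the matrices.} On this event, $\|\hat B-B\|$, $\|C_0-C\|$ and $\|C_1-FC\|$ are all $\lesssim\varepsilon$. By Assumption~\ref{a:ctrl}, $\|C^\top z\|\ge\kappa^{-1/2}\|z\|$ for all $z$. So for large $P$ we have $\|C_0^\top z\|\ge\frac12\kappa^{-1/2}\|z\|$. The right inverse $C_0^+=C_0^\top(C_0C_0^\top)^{-1}$ thus exists and has norm at most $2\sqrt\kappa$. Finally,
\[
\|\hat F-F\|=\|(C_1-FC_0)C_0^+\|\le2\sqrt\kappa\,\bigl(\|C_1-FC\|+\|F\|\,\|C-C_0\|\bigr)\lesssim\varepsilon.\qedhere
\]
\end{proof}

\section{Conclusions}

The $O(T^{2/3})$ regret bound of \cite{hks} can be proved directly, without first solving the case of a known system. Over a short window, the learner and the benchmark each approximately follow a single parameter. One lemma then converts both of their costs into the convex surrogates on which gradient descent is run.

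\end{document}
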